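\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\cov}{\mathrm{cov}}

\title{Convergence of MADE via Averaging of Near-Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploration bonuses in reinforcement learning (RL) depend on the agent's history, so the objective they define moves as the agent learns. MADE \citep{zhang2021made} derives such a bonus from a square-root regularizer with a decaying temperature. Its main theorem says that a mixture of policies, computed with approximate planning and density oracles, nearly maximizes the regularized objective. The known proof is a Frank--Wolfe analysis that controls curvature, gradient error, and the drift of the objective. We give a proof that needs none of these estimates. The bonus is bounded by a multiple of the temperature, so every late policy is already near-optimal for the extrinsic reward. The return is linear in the mixture weights, so the mixture is near-optimal too, and the same bound lets us put the regularizer back. The argument is self-contained and recovers the whole theorem. It applies to every step size, initial temperature, and positive decay exponent, with constants that do not depend on the number of states or actions.
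\end{abstract}

\section{Introduction}

An RL agent that rarely observes a reward needs some other reason to visit new states. A common remedy is to add an intrinsic reward to the extrinsic one and to reduce its weight over time. In MADE, introduced by \citet{zhang2021made}, the intrinsic reward is the gradient of a regularizer that favors state-action pairs neglected by earlier policies. The algorithm repeatedly plans for the combined reward and adds the resulting policy to a mixture.

Theorem~1 of \citet{zhang2021made} states that this mixture nearly maximizes the regularized objective. Their proof, the only one we know of, adapts the Frank--Wolfe analysis of \citet{hazan2019provably}. It first establishes that the objective is concave, smooth, and bounded, and that its changes between iterations are summable. It then derives a one-step improvement inequality, passes twice between true and estimated gradients, and unrolls a recursion with a drift term.

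We show that the theorem can be proved without following the objective from one iteration to the next. Our contributions are as follows.

\paragraph{1. A proof by averaging} We use a single fact about the regularizer: with smoothing parameter $\lambda$, its partial derivatives lie in $[0,1/\lambda]$. At temperature $\tau_k$, the bonus therefore costs the planner at most $\tau_k/\lambda$ in return. Averaging over the mixture and restoring the regularizer completes the proof in three inequalities. Treating a decaying regularizer as a vanishing error is an idea used by \citet{smirnova2019convergence} for policy iteration. Our observation is that, together with linearity of the return, it suffices for the MADE theorem.

\paragraph{2. Weaker conditions on the parameters} To reach accuracy $\epsilon$, the original proof takes the step size, the density error, and the initial temperature all of order $\epsilon$. Here none of the three has to shrink with $\epsilon$. The original statement also leaves the index of the objective unspecified. We prove it for all indices $k\geq 2$ at once, and a two-action example shows that $k=1$ cannot be included when the initial temperature is prescribed.

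\section{Background}

\paragraph{Markov decision processes.} Let $M=(\cS,\cA,P,r,\rho,\gamma)$ be a discounted MDP with finite state and action spaces, transition kernel $P$, rewards $r(s,a)\in[0,1]$, initial distribution $\rho$, and discount $\gamma\in[0,1)$. Write $H\coloneqq(1-\gamma)^{-1}$. The visitation density of a policy $\pi$ is the probability vector
\[
d^\pi(s,a)\coloneqq(1-\gamma)\sum_{t\geq0}\gamma^t\,\mathbb{P}(s_t=s,a_t=a;\pi),\qquad s_0\sim\rho.
\]
The return is $J_M(\pi)\coloneqq H\langle r,d^\pi\rangle\in[0,H]$, which we also write as $J(\pi)$ or $J(d^\pi)$. We fix an optimal policy $\pi^\star$ and call
\[
\Delta(\pi)\coloneqq J(\pi^\star)-J(\pi)\in[0,H]
\]
the \emph{loss} of $\pi$.

\paragraph{Policy mixture.} A mixture of $\pi_1,\dots,\pi_k$ with weights $w$ draws an index $i\sim w$ once and runs $\pi_i$ thereafter. Its density is $\sum_i w_i d^{\pi_i}$, so its loss is $\sum_i w_i\Delta(\pi_i)$.

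\paragraph{Oracles.} We use the same two oracles as \citet{hazan2019provably} and \citet{zhang2021made}. Given a policy $\pi$, the \emph{density oracle} returns a vector $\hat d^\pi$ with $\|\hat d^\pi-d^\pi\|_\infty\leq\epsilon_d$. Given an MDP $M'$, whose rewards need not lie in $[0,1]$, the \emph{planning oracle} returns a policy $\pi'$ with $J_{M'}(\pi')\geq\max_\pi J_{M'}(\pi)-\epsilon_p$.

\section{Convergence under adaptive regularization}

\subsection{The objective and the algorithm}

After $k$ policies have been generated, the \emph{policy cover} is $\rho^k_{\cov}\coloneqq\frac1k\sum_{i=1}^k d^{\pi_i}$. For $\lambda,\tau,c>0$, the smoothed MADE objective is
\begin{align}\label{eq:objective}
L_k(d)\coloneqq J(d)+\tau_kR_k(d),\qquad
R_k(d)\coloneqq\sum_{s,a}\sqrt{\frac{d(s,a)+\lambda}{\rho^k_{\cov}(s,a)+\lambda}},\qquad
\tau_k\coloneqq\frac{\tau}{k^c}.
\end{align}
Algorithm~\ref{alg:made} is the procedure analyzed by \citet{zhang2021made}. For indices $k$ beyond its last iteration, $L_k$ is defined by letting the loop continue.

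\begin{algorithm}[ht]
\caption{Policy computation for MADE \citep{zhang2021made}}\label{alg:made}
\begin{algorithmic}[1]
\State \textbf{Inputs:} number of iterations $K$, step size $\eta\in(0,1]$, tolerances $\epsilon_p,\epsilon_d\geq0$.
\State Take any policy $\pi_1$, and set $\pi_{\mix,1}=\pi_1$ and $w^1=(1)$.
\For{$k=1,\dots,K$}
\State Obtain $\hat d^{\pi_{\mix,k}}$ from the density oracle and set $g_k=\nabla R_k(\hat d^{\pi_{\mix,k}})$.
\State Let $M^k$ be $M$ with its reward replaced by $r_k=r+(1-\gamma)\tau_kg_k$.
\State Obtain $\pi_{k+1}$ from the planning oracle on $M^k$.
\State Let $\pi_{\mix,k+1}$ be the mixture of $\pi_1,\dots,\pi_{k+1}$ with weights $w^{k+1}=((1-\eta)w^k,\eta)$.
\EndFor
\State \textbf{Return:} $\pi_{\mix,K}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence via averaging}

The analysis splits the policies at an index $m$ from which the temperature is small. Each policy after $\pi_m$ has small loss, and the first $m$ policies have geometrically decaying weight. This gives the following guarantee, proved in Appendix~\ref{app:proof}.

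\begin{theorem}\label{thm:main}
Consider the objective \eqref{eq:objective} with any $\lambda,\tau,c>0$. Given $\epsilon>0$, let $m\coloneqq\big\lceil(4\tau/(\lambda\epsilon))^{1/c}\big\rceil$ and choose any
\[
\eta\in(0,1],\qquad \epsilon_p\leq0.4\epsilon,\qquad \epsilon_d\leq\lambda/2,\qquad B\geq e^{\eta m}\max\{H,\epsilon\}.
\]
If $K\geq\eta^{-1}\log(10B\epsilon^{-1})$, then $K>m$, and for every $k\geq m$ the output of Algorithm~\ref{alg:made} satisfies
\begin{align}\label{eq:main}
L_k(d^{\pi_{\mix,K}})\geq\max_\pi L_k(d^\pi)-\epsilon.
\end{align}
\end{theorem}

\begin{remark}\label{rem:density}
The condition on $\epsilon_d$ serves only to keep the entries of $\hat d^{\pi_{\mix,k}}$ at least $-\lambda/2$. If the density estimates are nonnegative, it can be dropped.
\end{remark}

\paragraph{Recovering the original theorem.} Given $\lambda>0$, $0<\tau<1$, and $\epsilon>0$, Theorem~1 of \citet{zhang2021made} asserts that some choice of $\eta,\epsilon_p,\epsilon_d,c,B$ yields \eqref{eq:main} whenever $K\geq\eta^{-1}\log(10B\epsilon^{-1})$. The index $k$ is not quantified there, and the proof treats $k=K+1$. Theorem~\ref{thm:main} gives the assertion in each of the following senses.
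\begin{enumerate}[(a)]
\item It holds for $k=K$, for $k=K+1$, and for all later $k$, whatever $\tau$ and $c$ are, since $K>m$.
\item It holds for all $k\geq2$ at once if we choose $c>0$ with $2^c\geq4\tau/(\lambda\epsilon)$, since then $m\leq2$.
\item It holds for all $k\geq1$ at once if $\tau$ may depend on $\epsilon$, as it does in the original proof, since $\tau\leq\lambda\epsilon/4$ gives $m=1$.
\end{enumerate}
The remaining reading, $k=1$ with $\tau$ prescribed, is false; see Section~\ref{sec:example}.

\paragraph{Comparing the parameters.} The original proof takes $c=2$, $\epsilon_p\leq0.1\epsilon$, and $\eta,\epsilon_d\leq0.4\epsilon\lambda^2$. In the range $\lambda,\tau,\epsilon\leq1$ these choices give $m\leq3/\sqrt{\lambda\epsilon}$ and hence $\eta m\leq1.2$. Theorem~\ref{thm:main} therefore applies to them with the constant $B=4H$.\footnote{The original constant is $B=|\cS||\cA|(1+\sqrt{1+1/\lambda})$. It has no factor $H$ because it is computed with $\langle r,d\rangle$ in place of $J(d)=H\langle r,d\rangle$.} With so small a step size, the iteration bound is at least $2.5\lambda^{-2}\epsilon^{-1}\log(10B\epsilon^{-1})$. Larger steps are now allowed. For $c=2$, $\eta=1/2$, and $\epsilon\leq H$, it is enough that
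\[
K\geq\Big\lceil2\sqrt{\tau/(\lambda\epsilon)}\Big\rceil+2\log(10H\epsilon^{-1}).
\]

\section{A tabular example}\label{sec:example}

This example explains the exclusion of $k=1$. It is not used in the proof of Theorem~\ref{thm:main}.

\paragraph{Environment.} Fix $\lambda>0$ and $0<\tau<1$, and let
\[
\kappa\coloneqq2-\frac{\sqrt{1+\lambda}+\sqrt\lambda}{\sqrt{1/2+\lambda}}.
\]
The fraction exceeds $1$, and it is less than $2$ by strict concavity of the square root, so $0<\kappa<1$. Take one state, two actions, $\gamma=0$, and $r=(\tau\kappa,0)$. Let $\pi_1$ be uniform. Let both oracles be exact, so that they meet every tolerance.

\paragraph{Result.} For any $\eta\in(0,1]$ and $c>0$, Remark~\ref{rem:return} in the appendix gives $\Delta(\pi_{\mix,K})\to0$, which means $d^{\pi_{\mix,K}}\to(1,0)$. On the other hand,
\[
L_1(1,0)=\tau\kappa+\tau(2-\kappa)=2\tau,\qquad L_1(\tfrac12,\tfrac12)=2\tau+\tau\kappa/2.
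\]
Since $L_1$ is continuous, \eqref{eq:main} with $k=1$ and $\epsilon<\tau\kappa/2$ fails for all large $K$, however $\eta,\epsilon_p,\epsilon_d,c,B$ are chosen.

\section{Related work}

\paragraph{Conditional gradient methods for exploration.} \citet{hazan2019provably} implement the method of \citet{frank1956algorithm} with a planning oracle, in order to maximize a fixed smooth concave function of the visitation density. The oracle model and the mixture update in Algorithm~\ref{alg:made} are theirs. The adaptive objective and the theorem we reprove are due to \citet{zhang2021made}. Frank--Wolfe methods also appear in the study of convex MDPs \citep{zahavy2021reward} and of coverage objectives \citep{gu2026relative}. In those problems the nonlinear term does not decay, and our argument does not replace their analyses.

\paragraph{Vanishing regularization.} \citet[Proposition~3 and Theorem~2]{geist2019theory} bound the effect of a policy regularizer on the value in terms of its range. The closest precedent for our approach is \citet[Theorem~2]{smirnova2019convergence}. They view regularized modified policy iteration as an inexact form of the unregularized scheme, with errors controlled by the temperature, and then apply an error propagation bound. We view MADE in the same way. No propagation bound is needed here, because each call to the planner solves a whole MDP. \citet[Remark~2]{zhang2021made} themselves note after their proof, without giving details, that the decay of $\tau_k$ makes the return converge to the optimum. We reverse the order: we bound the return directly and deduce their theorem from it.

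\paragraph{Reward perturbation.} That a uniformly small change of rewards has a small effect on every return is standard, and is the easy part of the simulation lemma \citep{kearns2002near}. Inequality \eqref{eq:policy} below is an instance of this fact. We derive it in place, and our proof relies on no cited result.

\section{Discussion}

The convergence theorem for MADE follows from a bound on the bonus and linearity of the return. The proof also shows what the theorem measures. It applies unchanged to any differentiable regularizers, concave or not, whose partial derivatives lie in $[0,1/\lambda]$, and by Remark~\ref{rem:density} it does not need accurate density estimates. The guarantee thus says that the decaying bonus does no lasting harm. It does not explain the empirical benefit of this particular bonus, since the planning oracle already takes care of exploration.

Our argument uses the hypothesis $c>0$. At constant temperature, a case outside the original theorem, it would leave an additive error $2\tau/\lambda$. The original proof also needs the regularizer to be negligible: its final bound contains the term $\frac{\pi^2}{3}\tau|\cS||\cA|\sqrt{1+1/\lambda}$, which exceeds every value of $\tau_kR_k$ on visitation densities. A guarantee that separates MADE from other bounded bonuses would have to keep the temperature from vanishing or account for the samples that the planner uses.

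\appendix

\section{Analysis of Algorithm~\ref{alg:made}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The regularizer enters only through the following bound, which we verify after deducing the theorem.

\begin{prop}\label{prop:bound}
Let $k\geq1$ and let $d,d'$ be probability vectors on $\cS\times\cA$. Then
\begin{enumerate}[(i)]
\item $\langle\nabla R_k(x),d-d'\rangle\leq1/\lambda$ whenever all entries of $x$ are at least $-\lambda/2$;
\item $R_k(d)-R_k(d')\leq1/\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the choice of $m$, we have $\tau_k/\lambda\leq0.25\epsilon$ for all $k\geq m$. The conditions on $B$ and $K$ give $\eta(K-m)\geq\log(10\max\{H,\epsilon\}/\epsilon)>0$. Hence $K>m$ and $H(1-\eta)^{K-m}\leq He^{-\eta(K-m)}\leq0.1\epsilon$.

\emph{One policy.} In $M^i$, a policy $\pi$ has return $H\langle r_i,d^\pi\rangle=J(\pi)+\tau_i\langle g_i,d^\pi\rangle$. Comparing the planner's output $\pi_{i+1}$ with $\pi^\star$ gives
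\begin{align}\label{eq:policy}
\Delta(\pi_{i+1})\leq\epsilon_p+\tau_i\langle g_i,d^{\pi_{i+1}}-d^{\pi^\star}\rangle\leq\epsilon_p+\tau_i/\lambda.
\end{align}
The last step is Proposition~\ref{prop:bound}(i), which applies because all entries of $\hat d^{\pi_{\mix,i}}$ are at least $-\epsilon_d\geq-\lambda/2$.

\emph{The mixture.} Each update multiplies the existing weights by $1-\eta$, so $\pi_1,\dots,\pi_m$ have total weight $(1-\eta)^{K-m}$ in $\pi_{\mix,K}$. Each of them has loss at most $H$. By \eqref{eq:policy}, every later policy has loss at most $\epsilon_p+\tau_m/\lambda$. Averaging gives
\begin{align}\label{eq:mixture}
\Delta(\pi_{\mix,K})\leq H(1-\eta)^{K-m}+\epsilon_p+\tau_m/\lambda\leq0.1\epsilon+0.4\epsilon+0.25\epsilon=0.75\epsilon.
\end{align}

\emph{The regularized objective.} For any policy $\pi$ and any $k\geq m$, Proposition~\ref{prop:bound}(ii) and $J(\pi)\leq J(\pi^\star)$ give
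\[
L_k(d^\pi)-L_k(d^{\pi_{\mix,K}})\leq\Delta(\pi_{\mix,K})+\tau_k/\lambda\leq\epsilon.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:return}
The first inequality in \eqref{eq:mixture} holds for all integers $K>m\geq1$, provided that $\epsilon_d\leq\lambda/2$. Letting $K\to\infty$ and then $m\to\infty$ shows that $\limsup_{K\to\infty}\Delta(\pi_{\mix,K})\leq\epsilon_p$ for every $\eta\in(0,1]$ and $c>0$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Since $x(s,a)+\lambda\geq\lambda/2$ and $\rho^k_{\cov}(s,a)+\lambda\geq\lambda$,
\[
0\leq\nabla R_k(x)(s,a)=\frac{1}{2\sqrt{(x(s,a)+\lambda)(\rho^k_{\cov}(s,a)+\lambda)}}\leq\frac1\lambda.
\]
Both $\langle\nabla R_k(x),d\rangle$ and $\langle\nabla R_k(x),d'\rangle$ are averages of these numbers, which proves (i). By the mean value theorem, $R_k(d)-R_k(d')=\langle\nabla R_k(x),d-d'\rangle$ for some $x$ on the segment between $d$ and $d'$, so (ii) follows from (i).
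\end{proof}

\end{document}
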